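# An Elementary Stability Proof for Networked Control Systems with Stochastic Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Ren, Wang, Pan, Sun, Teel and Nešić on networked control systems with independent and identically distributed packet dropouts. Under Lyapunov assumptions on the protocol and the closed loop, and an explicit bound on the transmission intervals, the theorem provides a Lyapunov function and uniform global asymptotic stability in probability. We give a short proof of both conclusions. The decay rates in the assumptions are taken to be positive definite, as the original proof tacitly does. We first write the clock weight of the Lyapunov function in closed form, which turns the three-case bound on the transmission intervals into one linear inequality. We then obtain stability and attractivity together from a single bounded supermartingale, without the Lyapunov theorems or the recurrence principle for stochastic hybrid systems. The proof also gives a slightly larger bound whenever dropouts have positive probability.

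*Keywords:* Networked control systems, packet dropouts, stability in probability, supermartingales.

## 1. Introduction

In a networked control system (NCS), the plant and the controller exchange data over a shared channel, which serves one node at a time and may lose packets. In the emulation approach, the controller is designed as if the channel were perfect. One then looks for a maximum allowable transmission interval (MATI) under which stability survives.

For reliable channels, a MATI bound was derived by a small-gain argument in [2], and an elementary proof of an improved $\mathcal L_p$ bound is given in [3]. Carnevale, Teel and Nešić [4] introduced the Lyapunov function $V+\gamma\phi(\tau)W^2$, whose clock weight $\phi$ solves a Riccati equation; see [5] for a generalization. For stochastic channels, random transmission times are treated in [6], and bounded transmission intervals with random dropouts are treated by Ren et al. [1].

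The main result of [1] consists of its Theorem 1, which constructs a Lyapunov function, and its Proposition 4, which deduces uniform global asymptotic stability in probability (UGASp). The proof draws on several outside results. The MATI formula is identified with the transit time of the Riccati equation between two levels, with a reference to [4, Lemma 2]. Stability is taken from the Lyapunov theory of stochastic hybrid systems [7]. Attractivity is deduced from an analysis of level sets and the recurrence theory of [8], and regularity conditions on the model are verified so that this theory applies.

We prove both statements without those results. We keep the assumptions of [1], except that the decay rates are explicitly required to be positive definite. Without some such requirement the result is false (Remark 2). There are two simplifications.

First, the channel is summarized by its root-mean-square contraction factor, and $\phi$ is written as a quotient of two explicit functions. The MATI condition is a linear inequality between these functions. No Riccati equation has to be integrated, and the three cases of the bound are handled at once.

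Second, we compose the Lyapunov function with a minimum of three affine functions, one of which grows with time. The result is a supermartingale, and one maximal inequality gives all three properties that make up UGASp. This replaces the appeals to [7, 8] and requires no regularity of the jump map.

The form of the Lyapunov function and the completion of the square in Appendix A are due to [4], and their use with dropouts is due to [1]. Writing a Riccati solution as a quotient is classical [9]. The maximal inequality is Ville's [10], and its use in stability and safety analysis is standard [11, 12]. It is applied to a time-dependent transform of a supermartingale, for a different purpose, in [13]. Beyond basic analysis and probability, we quote only Clarke's gradient formula, which is needed because $V$ and $W$ may be nonsmooth.

Section 2 fixes the terminology, and Sections 3 and 4 recall the model and the protocol. Section 5 contains the main results, and Section 6 compares the two MATI bounds. Section 7 concludes, and Appendix A constructs the Lyapunov function.

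## 2. Preliminaries

Let $\mathbb R_+:=[0,\infty)$ and $\mathbb N:=\{0,1,\dots\}$. The distance from $\xi$ to a closed set $\mathcal A$ is $|\xi|_{\mathcal A}$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_+$. A function is *positive definite* if it vanishes at the origin and is positive elsewhere. A continuous function $\varphi\ge0$ belongs to $\mathcal{PD}(\mathcal A)$ if it is bounded away from zero on every set $\{\delta\le|\xi|_{\mathcal A}\le\Delta\}$ with $\delta,\Delta>0$.

Let $U$ be locally Lipschitz on an open set, and let $N$ be a null set containing the points where $U$ is not differentiable. The Clarke directional derivative satisfies [14, Theorem 2.5.1 and its corollary]
$$U^\circ(z;v)=\limsup_{y\to z,\ y\notin N}\langle\nabla U(y),v\rangle .$$
Since $\nabla U$ is locally bounded, it follows for continuous $\mathcal F$ and $\varphi$ that
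$$\langle\nabla U,\mathcal F\rangle\le-\varphi\ \text{ almost everywhere}\quad\Longrightarrow\quad U^\circ(z;\mathcal F(z))\le-\varphi(z)\ \text{ for all } z. \tag{1}$$
By the definition of $U^\circ$, every solution of $\dot z=\mathcal F(z)$ satisfies $\frac{d}{dt}U(z)\le U^\circ(z;\mathcal F(z))$ for almost all $t$.

We consider stochastic hybrid systems
$$\dot\xi=\mathcal F(\xi),\quad \xi\in C;\qquad \xi^+\in\mathcal G(\xi,\upsilon^+),\quad \xi\in D. \tag{2}$$
The jumps are driven by independent random variables $\mathbf v_1,\mathbf v_2,\dots$ with a common law $\mu$ on a finite set $\mathcal V$. Solutions are understood as in [1, 7], and we use two of their properties.

- Each sample path $\xi(t,j)$, indexed by the time $t$ and the number of jumps $j$, starts at a given point of $C\cup D$. It follows the differential equation in $C$, and jumps from $D$ with $\xi(t,j+1)\in\mathcal G(\xi(t,j),\mathbf v_{j+1})$.
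- Solutions are adapted. As $\mathcal V$ is finite, this means that the part of the path with jump index at most $j$ is a function of $(\mathbf v_1,\dots,\mathbf v_j)$.

The second property also makes all events below measurable. For a solution $\xi$, set
$$\pi(\xi,\varepsilon,\varrho):=\mathbf P\{|\xi(t,j)|_{\mathcal A}\ge\varepsilon\text{ for some }(t,j)\in\operatorname{dom}\xi\text{ with }t+j\ge\varrho\}.$$

**Definition 1.** A closed set $\mathcal A$ is *UGASp* for (2) if the following hold, each inequality being required for all solutions with $|\xi(0,0)|_{\mathcal A}\le\delta$.

1. Given $\varepsilon,\beta>0$, there is $\delta>0$ such that $\pi(\xi,\varepsilon,0)\le\beta$.
2. Given $\delta,\beta>0$, there is $\varepsilon>0$ such that $\pi(\xi,\varepsilon,0)\le\beta$.
3. Given $\varepsilon,\delta,\beta>0$, there is $\varrho>0$ such that $\pi(\xi,\varepsilon,\varrho)\le\beta$.

## 3. Stochastic Hybrid Model for NCS

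We use the model (10) of [1]. Its state is $\xi=(x,e,\tau,\kappa)$, where $x$ collects the plant and controller states, $e$ is the network-induced error, $\tau$ is the time since the last transmission, and $\kappa$ counts transmissions. For $0<\tau_{\rm miati}\le\tau_{\rm mati}$, the data of (2) are
$$\begin{aligned}
\mathcal F(\xi)&=(f(x,e),g(x,e),1,0), & C&=\mathbb R^{n_x}\times\mathbb R^{n_e}\times[0,\tau_{\rm mati}]\times\mathbb N,\\
\mathcal G(\xi,\upsilon)&=\{x\}\times\mathbf h(\kappa,e,\upsilon)\times\{0\}\times\{\kappa+1\}, & D&=\mathbb R^{n_x}\times\mathbb R^{n_e}\times[\tau_{\rm miati},\tau_{\rm mati}]\times\mathbb N.
\end{aligned}\tag{3}$$
The functions $f$ and $g$ are continuous, and the protocol $\mathbf h$ may be set-valued. Note that $C\cup D\cup\mathcal G(D\times\mathcal V)=C$. The target set is $\mathcal A:=\{\xi:x=0,\ e=0\}$, so $|\xi|_{\mathcal A}=|(x,e)|$. Derivatives are always taken with $\kappa$ fixed.

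## 4. Stochastic Scheduling Protocols

Each outcome $\upsilon\in\mathcal V$ is either a success or a failure. These have total probabilities $P_{\rm s}$ and $P_{\rm f}=1-P_{\rm s}$. The particular form of $\mathbf h$ in [1] is not needed here, only Assumption 2 of that paper.

**Assumption 1.** There are a locally Lipschitz $W:\mathbb N\times\mathbb R^{n_e}\to\mathbb R_+$, functions $\alpha_{1W},\alpha_{2W}\in\mathcal K_\infty$ and constants $0\le\rho<1\le\lambda$ such that, for all $\kappa,e,\upsilon$ and all $e^+\in\mathbf h(\kappa,e,\upsilon)$,
$$\alpha_{1W}(|e|)\le W(\kappa,e)\le\alpha_{2W}(|e|),\qquad
W(\kappa+1,e^+)\le\begin{cases}\rho W(\kappa,e)&\text{if $\upsilon$ is a success},\\ \lambda W(\kappa,e)&\text{if $\upsilon$ is a failure}.\end{cases}$$

Squaring the last inequality and averaging over $\upsilon$ gives
$$\sum_{\upsilon\in\mathcal V}\mu(\upsilon)\sup_{e^+\in\mathbf h(\kappa,e,\upsilon)}W^2(\kappa+1,e^+)\le a^2W^2(\kappa,e),\qquad a:=\sqrt{\rho^2P_{\rm s}+\lambda^2P_{\rm f}}, \tag{4}$$
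where $\sup\varnothing:=0$. The protocol enters the proofs only through (4).

## 5. Stability Analysis

The next two assumptions concern the flow. They are Assumptions 3 and 4 of [1], where the function $\sigma$ below is called $\rho$.

**Assumption 2.** There are $L\ge0$ and a continuous $H:\mathbb R^{n_x}\to\mathbb R_+$ such that, for every $(x,\kappa)$ and almost every $e$,
$$\langle\nabla_eW(\kappa,e),g(x,e)\rangle\le LW(\kappa,e)+H(x). \tag{5}$$

**Assumption 3.** There are a locally Lipschitz $V:\mathbb R^{n_x}\to\mathbb R_+$, functions $\alpha_{1V},\alpha_{2V}\in\mathcal K_\infty$, continuous positive definite functions $\sigma,\theta$ and a constant $\gamma>0$ such that $\alpha_{1V}(|x|)\le V(x)\le\alpha_{2V}(|x|)$ and, for every $(\kappa,e)$ and almost every $x$,
$$\langle\nabla V(x),f(x,e)\rangle\le-\sigma(x)-\theta(W(\kappa,e))-H^2(x)+\gamma^2W^2(\kappa,e). \tag{6}$$

To state the MATI bound, put $k:=\gamma^2-L^2$ and $\nu:=\sqrt{|k|}$, and define the increasing function
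$$\mathcal T(z):=\int_0^z\frac{dv}{1+kv^2}=\begin{cases}\nu^{-1}\arctan(\nu z),&\gamma>L,\\ z,&\gamma=L,\\ \nu^{-1}\operatorname{arctanh}(\nu z),&\gamma<L.\end{cases}$$
If $\gamma<L$, we only use arguments $z<1/L<1/\nu$.

**Assumption 4.** The constant in (4) satisfies $0<a<1$, and
$$\tau_{\rm mati}\le T^*:=\mathcal T\left(\frac{1-a^2}{2\gamma a+L(1+a^2)}\right). \tag{7}$$

**Remark 1.** Assumption 4 follows from Assumption 5 of [1]. The latter requires $a<1$ and
$$\tau_{\rm mati}\le\tau^*=\mathcal T\left(\frac{1-a^2}{\gamma(\rho+\rho')+L(1+a^2)}\right),\qquad\rho':=a^2/\rho.$$
This is formula (23) of [1], with $r$ read as $\sqrt{|(\gamma/L)^2-1|}$. It presupposes $\rho>0$, so $a\ge\rho>0$. Since $\rho+\rho'\ge2\sqrt{\rho\rho'}=2a$, we have $\tau^*\le T^*$. The inequality is strict if $P_{\rm f}>0$, because then $a>\rho$. $\square$

By Remark 1, the next two statements contain Theorem 1 and Proposition 4 of [1], with positive definite decay rates.

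**Theorem 1.** *Under Assumptions 1–4, the system (2)–(3) admits a locally Lipschitz function $U\ge0$, defined for $\tau$ in an open interval containing $[0,\tau_{\rm mati}]$, together with $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\varphi\in\mathcal{PD}(\mathcal A)$, such that*

*(i) $\alpha_1(|\xi|_{\mathcal A})\le U(\xi)\le\alpha_2(|\xi|_{\mathcal A})$ on $C$;*

*(ii) $U^\circ(\xi;\mathcal F(\xi))\le-\varphi(\xi)$ on $C$;*

*(iii) $\sum_{\upsilon\in\mathcal V}\mu(\upsilon)\sup_{\xi^+\in\mathcal G(\xi,\upsilon)}U(\xi^+)\le U(\xi)$ on $D$.*

**Proof.** The function $U$ is constructed in Appendix A. $\blacksquare$

**Proposition 1.** *Under Assumptions 1–4, the set $\mathcal A$ is UGASp for (2)–(3).*

**Proof.** Fix $\varepsilon,\delta>0$ and put $q:=\alpha_1(\varepsilon)$. Let $\eta,R>0$ be parameters, to be chosen at the end. By (i), the distance to $\mathcal A$ lies between $\alpha_2^{-1}(\eta)$ and $\alpha_1^{-1}(R)$ on the set $\{\xi\in C:\eta\le U(\xi)\le R\}$. Hence $\varphi\ge b$ on this set for some $b=b(\eta,R)>0$. For a solution with $|\xi(0,0)|_{\mathcal A}\le\delta$, define
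$$\Psi(u,t):=\min\left\{1,\ \frac uq,\ \frac\eta q+\frac{u+bt}{R}\right\},\qquad Z(t,j):=\Psi\big(U(\xi(t,j)),t\big). \tag{8}$$

*$Z$ does not increase during flows.* The function $u(t):=U(\xi(t,j))$ is locally Lipschitz, and (ii) gives $\dot u\le-\varphi(\xi)\le0$ almost everywhere. So $Z(\cdot,j)$ is locally Lipschitz, and for almost every $t$ its derivative equals that of any entry attaining the minimum in (8). The first two entries have nonpositive derivatives. If the third entry is smaller than both of them, then $\eta<u<R$, and its derivative is $(\dot u+b)/R\le0$.

*$Z$ does not increase in the mean at jumps.* The function $\Psi(\cdot,t)$ is nondecreasing and concave. By Jensen's inequality and (iii),
$$\sum_{\upsilon\in\mathcal V}\mu(\upsilon)\sup_{\xi^+\in\mathcal G(\zeta,\upsilon)}\Psi(U(\xi^+),t)\le\Psi(U(\zeta),t)\qquad(\zeta\in D,\ t\ge0). \tag{9}$$

*The maximal inequality.* Let $Z_0:=Z(0,0)$. Let $Z_j$ be the value of $Z$ just after the $j$-th jump, or $0$ if that jump does not occur. The variables $\mathbf v_1,\dots,\mathbf v_j$ determine $Z_j$, as well as the time and state, if any, from which the next jump can occur. Since $\mathbf v_{j+1}$ is independent of them, (9) and the monotonicity during flows give
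$$\mathbf E[Z_{j+1}\mid\mathbf v_1,\dots,\mathbf v_j]\le Z_j .$$
This inequality persists if the sequence is frozen when it first equals $1$. The frozen sequence is nonnegative and has mean at most $Z_0$, so $\mathbf P\{\max_{j\le n}Z_j=1\}\le Z_0$ for every $n$. On each flow interval, $Z$ is largest at the start. Letting $n\to\infty$, we obtain
$$\mathbf P\{Z(t,j)=1\text{ for some }(t,j)\}\le Z_0\le\min\left\{\frac{\alpha_2(\delta)}q,\ \frac\eta q+\frac{\alpha_2(\delta)}R\right\}. \tag{10}$$

*Stability.* Take $\eta=R=q$. Then $|\xi(t,j)|_{\mathcal A}\ge\varepsilon$ forces $Z(t,j)=1$, so
$$\pi(\xi,\varepsilon,0)\le\alpha_2(\delta)/\alpha_1(\varepsilon).$$
Letting $\delta\to0$ or $\varepsilon\to\infty$ proves items 1 and 2 of Definition 1.

*Attractivity.* Given $\beta>0$, take
$$\eta=\frac{\beta q}2,\qquad R=\frac{2\alpha_2(\delta)}\beta,\qquad\varrho=1+\Big(1+\frac1{\tau_{\rm miati}}\Big)\frac Rb .$$
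Jumps are at least $\tau_{\rm miati}$ apart, so $j\le1+t/\tau_{\rm miati}$. Thus $t+j\ge\varrho$ implies $bt\ge R$. At such times, $|\xi(t,j)|_{\mathcal A}\ge\varepsilon$ again forces $Z(t,j)=1$. By (10), $\pi(\xi,\varepsilon,\varrho)\le\beta$, which proves item 3. $\blacksquare$

**Remark 2.** Assumption 4 of [1], as printed, asks only that $\sigma$ and $\theta$ be continuous and nonnegative. Positive definiteness is used there when (ii) is inferred from (A.4) of that paper.

For $\sigma$, the condition cannot simply be dropped. Take $f=0$, $g=0$, $V=|x|^2$, $W=|e|$ and $H=\sigma=\theta=0$. Let $e^+=e/2$ after a success and $e^+=e$ after a failure. With $L=\gamma=1$, $P_{\rm s}\in(0,1)$ and $\tau_{\rm mati}\le\tau^*$, all the printed assumptions hold, yet $x$ is constant. So $\mathcal A$ is not UGASp, and by the proof above no $U$ satisfies (i)–(iii).

For $\theta$, the condition costs nothing in the setting of [1], where $P_{\rm f}>0$. There $\tau_{\rm mati}\le\tau^*<T^*$, so by continuity (7) still holds with some $\tilde\gamma>\gamma$ in place of $\gamma$. Then (6) holds with $\tilde\gamma$ and the positive definite rate $\theta(v)+(\tilde\gamma^2-\gamma^2)v^2$. Hence both results of [1] follow from their printed hypotheses once $\sigma$ alone is assumed positive definite. $\square$

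## 6. Numerical Results

The gain from $\tau^*$ to $T^*$ is a by-product of the proof, and it is small on the standard benchmark. For the batch reactor under the try-once-discard protocol, [1, Section 7.1] gives $\gamma=15.9222$, $L=15.73$, $\rho^2=1/2$ and $\lambda=1$. The two bounds are as follows.

| $P_{\rm s}$ | 0.2 | 0.5 | 0.8 |
|---|---|---|---|
| $10^3\,\tau^*$ | 1.63 | 4.49 | 8.01 |
| $10^3\,T^*$ | 1.66 | 4.54 | 8.03 |

## 7. Conclusion

With positive definite decay rates, the main result of [1] follows from two explicit functions: the clock weight (A.2) and the minimum (8). The first reduces the MATI condition to a linear inequality. The second reduces UGASp to one maximal inequality. The argument covers nonsmooth $V$ and $W$, set-valued protocols, nonunique solutions and the endpoint $\tau_{\rm mati}=T^*$.

## Appendix A. Proof of Theorem 1

Let $(c(\tau),s(\tau))$ be $(\cos\nu\tau,\ \nu^{-1}\sin\nu\tau)$, $(1,\tau)$ or $(\cosh\nu\tau,\ \nu^{-1}\sinh\nu\tau)$, according as $k$ is positive, zero or negative. In every case $\dot s=c$ and $\dot c=-ks$, and $\mathcal T$ is the principal inverse of $s/c$. By the definition of $T^*$,
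$$c>0,\qquad 0\le\big(2\gamma a+L(1+a^2)\big)s\le(1-a^2)c\qquad\text{on }[0,T^*]. \tag{A.1}$$
Define
$$p:=c-(\gamma a+L)s,\qquad w:=ac+(\gamma+La)s,\qquad\phi:=p/w, \tag{A.2}$$
$$U(\xi):=V(x)+\gamma\phi(\tau)W^2(\kappa,e).$$

**Step 1: Bounds on $U$.** On $[0,T^*]$, (A.1) gives $w\ge ac>0$, $p\le c$ and
$$p-aw=(1-a^2)c-\big(2\gamma a+L(1+a^2)\big)s\ge0 .$$
Therefore
$$a\le\phi(\tau)\le1/a=\phi(0)\qquad\text{for }\tau\in[0,T^*]. \tag{A.3}$$
In particular, $\phi$ is smooth and positive on an open interval $I\supset[0,T^*]$, and $U$ is locally Lipschitz for $\tau\in I$. Since $\max\{|x|,|e|\}\ge|\xi|_{\mathcal A}/2$, item (i) holds with
$$\alpha_1(v):=\min\{\alpha_{1V}(v/2),\ \gamma a\,\alpha_{1W}^2(v/2)\},\qquad\alpha_2(v):=\alpha_{2V}(v)+\gamma a^{-1}\alpha_{2W}^2(v).$$

**Step 2: Behaviour of $U$ during flows and at jumps.** Differentiating (A.2) and using $k=\gamma^2-L^2$ gives $\dot p=-\gamma w-Lp$ and $\dot w=Lw+\gamma p$. By the quotient rule,
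$$\dot\phi=-\gamma-2L\phi-\gamma\phi^2\qquad\text{on } I.$$
Fix $\kappa$. By the theorems of Rademacher and Fubini, for almost every $(x,e)$ the functions $V$ and $W(\kappa,\cdot)$ are differentiable and both (5) and (6) hold. At such points, for all $\tau\in I$,
$$\begin{aligned}
\langle\nabla U,\mathcal F\rangle&\le-\sigma(x)-\theta(W)-H^2+\gamma^2W^2+\gamma\dot\phi W^2+2\gamma\phi W(LW+H)\\
&=-\sigma(x)-\theta(W)-(H-\gamma\phi W)^2\ \le\ -\varphi(\xi),
\end{aligned}$$
where
$$\varphi(\xi):=\sigma(x)+\min\{\theta(v):\alpha_{1W}(|e|)\le v\le\alpha_{2W}(|e|)\}.$$
This is a continuous positive definite function of $(x,e)$ alone, so it belongs to $\mathcal{PD}(\mathcal A)$ by compactness. Item (ii) now follows from (1).

Finally, for $\xi\in D$, (4) and (A.3) give
$$\sum_{\upsilon\in\mathcal V}\mu(\upsilon)\sup_{\xi^+\in\mathcal G(\xi,\upsilon)}U(\xi^+)\le V(x)+\gamma\phi(0)a^2W^2(\kappa,e)=V(x)+\gamma aW^2(\kappa,e)\le U(\xi),$$
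which is item (iii). $\blacksquare$
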